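\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\begin{document}

\title{Minimax Rates for Differentially Private Sparse Linear Regression with Non-regular Heavy-tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{DP Sparse Linear Regression with Non-regular Noise}
\institute{}
\maketitle

\begin{abstract}
Tian et al.\ state an error bound of $\tilde O(s^{3/2}\log d/(n\eps))$ for differentially private (DP) $s$-sparse linear regression with heavy-tailed noise. The bound has no $n^{-1/2}$ term, so it fails for smooth noise. Their assumptions also admit rough noise densities, and we determine which rates these allow. For a known density of smoothness order $\alpha\in(0,2]$, we find the minimax error up to constants under pure DP, and up to a power of $\log(ed/s)$ under $(\eps,\delta)$-DP. For $\alpha\le1$ and $d=O(s)$ it is
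\[
\Theta\Bigl(\frac{s}{n\eps}\Bigl(\frac sn+\frac{\min\{s,\log(1/\delta)\}}{n\eps}\Bigr)^{1/\alpha-1}\Bigr).
\]
Approximate DP can therefore beat pure DP by an arbitrarily large power of the dimension, and the optimal error can contain an arbitrarily large power of $\log(1/\delta)$. The lower bound comes from a score attack that works when the model has no integrable score. We also show that a density of bounded variation permits error $O(1/n)$ if and only if it has a jump. In that case a polynomial-time algorithm attains the optimal error $\tilde O(s/(n\eps))$.
\end{abstract}

\section{Introduction}

Linear regression is a basic test of how much accuracy is lost to differential privacy (DP)~\cite{DMNS}. With Gaussian noise and $s$ unknown coefficients, the error is $\sqrt{s/n}+s/(n\eps)$ up to logarithmic factors~\cite{CWZ,AUZ}. Privacy is then free for large $n$, and pure and approximate DP give nearly the same accuracy.

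Tian, Ding, Tao, Xiang and Wang~\cite{Tian} study sparse regression when the noise has only a $(1+\zeta)$-th moment. For their second algorithm, DP-IHT-L, they add that the noise density is bounded above, and bounded below near zero. Their Theorem~5 then states the error bound
\begin{equation}\label{eq:claim}
O\bigl(s^{3/2}\log d\,\sqrt{\log(1/\delta)}\,\log n\,/\,(n\eps)\bigr).
\end{equation}
This cannot hold as stated: Student noise meets the assumptions, and its error is at least of order $n^{-1/2}$ even without privacy. However, the assumptions impose no smoothness, and a density with a jump or a peak allows non-private rates faster than $n^{-1/2}$~\cite{IH}. Common heavy-tailed laws are of this kind. The Pareto density has a jump, and the square of a Student variable has an unbounded peak. This leads to the question: for which noise is a rate like \eqref{eq:claim} possible under DP, and how far can it be improved?

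\medskip\noindent{\bf Our Contributions.} We measure the smoothness of the noise by an order $\alpha\in(0,2]$ (Definition~\ref{def:order}). Student noise has order $2$, Pareto noise has order $1$, and squared Student noise has order $1/2$. Every order occurs under the assumptions of~\cite{Tian}.
\begin{enumerate}
\item We prove an $(\eps,\delta)$-DP lower bound that applies to every noise density (Theorem~\ref{thm:general}). It differentiates only in directions that leave the most informative records unchanged, and it remains effective when the estimator succeeds with exponentially small probability.
\item We obtain the minimax error for every order (Theorems~\ref{thm:lower} and~\ref{thm:upper}; see Table~\ref{tab:rates}). The bounds match up to constants under pure DP for all $d$, and under approximate DP for $d=O(s)$. Otherwise the gap is a power of $\log(ed/s)$. For $\alpha<1$ the two privacy notions are polynomially separated.
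\item We show that, among densities of bounded variation, error $O(1/n)$ is possible exactly when there is a jump, and the error is never of smaller order than $s/(n\eps)$ (Theorem~\ref{thm:bv}). With a jump, the scheme of~\cite{Tian} run with a different score attains $\tilde O(s/(n\eps))$ in polynomial time (Theorem~\ref{thm:iht}).
\end{enumerate}
Our lower bounds hold even for estimators that know the noise density. Our upper bounds use that knowledge.

\begin{table}[t]
\centering
\caption{Minimax $\ell_2$ error, up to constants, for $d=O(s)$ and $\log(1/\delta)\le s$.}\label{tab:rates}
\renewcommand{\arraystretch}{1.6}\setlength{\tabcolsep}{7pt}
\begin{tabular}{ccc}
\toprule
Order & $(\eps,\delta)$-DP & $(\eps,0)$-DP\\
\midrule
$0<\alpha<1$ & $\frac{s}{n\eps}\bigl(\frac sn+\frac{\log(1/\delta)}{n\eps}\bigr)^{1/\alpha-1}$ & $\bigl(\frac{s}{n\eps}\bigr)^{1/\alpha}$\\
$\alpha=1$ & $\frac{s}{n\eps}$ & the same\\
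$1<\alpha\le2$ & $\frac{s}{n\eps}+\eps^{1-2/\alpha}\bigl(\frac sn\bigr)^{1/\alpha}$ & the same\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

Private sparse regression with heavy-tailed responses is studied in~\cite{Hu,Tian,Chang}, through truncation or the Huber and $\ell_1$ losses. These methods make no use of singularities of the noise. Without privacy, the fast rates caused by singularities are classical~\cite{IH,Smith}. Yi and Neykov~\cite{YN} give finite-sample bounds for uniform noise, including the sparse case, and Compton and Schramm~\cite{CS} study adaptation to an unknown noise law.

The closest private results are one-dimensional. Canonne et al.~\cite{CKMSU} show that clamped likelihood ratios are optimal for testing two distributions. McMillan, Smith and Ullman~\cite{MSU} use such tests for instance-optimal estimation. They note that two-point rates are the same under pure and approximate DP, and they leave higher dimensions open. Lalanne et al.~\cite{LGG} treat the endpoint of a uniform law.

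Dimension-dependent lower bounds for approximate DP come from fingerprinting~\cite{BUV,SU} and the score attack~\cite{Score}. The smooth form of that attack assumes a common support and finite Fisher information, and the latter fails for every $\alpha<2$. Steinke and Ullman~\cite{SU} find a factor $\sqrt{\log(1/\delta)}$ in the cost of releasing marginals. Packing arguments~\cite{HT,ASZ} need no smoothness, but under approximate DP they capture entropy only up to about $\log(1/\delta)$~\cite{CWZ}. For upper bounds, the transformations from robustness to privacy in~\cite{AUZ,HKMN} pay the error under about $s/\eps$ corruptions. For $\alpha<1$ this is the pure DP rate. To our knowledge the multivariate private rates for $\alpha<2$ are new. The case $\alpha=2$ is the familiar one and is included for comparison.

\section{Preliminaries}

\begin{definition}[Differential Privacy~\cite{DMNS}]
An algorithm $M$ is $(\eps,\delta)$-DP if $\Pr[M(D)\in E]\le e^\eps\Pr[M(D')\in E]+\delta$ for every event $E$ whenever $D'$ arises from $D$ by replacing one record. The case $\delta=0$ is called pure DP.
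\end{definition}

We observe $n$ i.i.d.\ records $(x_i,y_i)$ with $y_i=x_i^\top\beta^*+\xi_i$. The noise $\xi_i$ has density $h$ and is independent of $x_i$. The parameter lies in $\Theta=\{b\in\R^d:\|b\|_0\le s,\ \|b\|\le1\}$, where $\|\cdot\|$ is the Euclidean norm. Throughout,
\[
16\le s\le d,\quad 0<\eps\le1,\quad 0\le\delta\le\eps^2/s,\quad k=s\log(ed/s),\quad L=\log(1/\delta),
\]
with $L=\infty$ for pure DP. The condition on $\delta$ holds if $\delta\le n^{-2}$ and $n\ge s/\eps$.

The \emph{minimax error} $\MM$ is the infimum of all $r$ for which some $(\eps,\delta)$-DP estimator satisfies $\Pr[\|M(D)-\beta^*\|\le r]\ge2/3$ for every $\beta^*\in\Theta$, when $x_i\sim N(0,\mathbf I_d)$. The estimator may depend on $h$. Theorem~\ref{thm:upper} also covers the more general designs of~\cite{Tian}.

\begin{assumption}\label{as:design}
The covariates are centered and $O(1)$-sub-Gaussian, and their covariance has eigenvalues in $[c_l,c_u]$ for constants $0<c_l\le c_u$.
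\end{assumption}

Unless called universal, constants $c,C$ and those hidden in $\lesssim,\asymp$ may depend on $h$ and on the constants in Assumption~\ref{as:design}, and on nothing else. We write $\|g\|_{\BV}$ for the total variation of a function $g$ on $\R$, and
\[
H^2(t)=\int\bigl(\sqrt{h(u+t)}-\sqrt{h(u)}\bigr)^2du .
\]

\begin{definition}[Order of a Density]\label{def:order}
The density $h$ has order $\alpha\in(0,2]$ if $H^2(t)\ge c|t|^\alpha$ for all small $|t|$ and the following holds.
\begin{enumerate}
\item If $\alpha\le1$: for each $\eta\in(0,\frac12]$ there are $\eta'\in[0,\eta]$ and densities $g,q$ with $h=(1-\eta')g+\eta'q$ and $\|g\|_{\BV}\le C\eta^{1-1/\alpha}$.
\item If $\alpha>1$: $h$ is absolutely continuous, and $S=h'(\xi)/h(\xi)$ satisfies $\Pr[|S|>u]\le Cu^{-\alpha}$ for all $u>0$. For $\alpha=2$ we require $\E S^2<\infty$.
\end{enumerate}
\end{definition}

\noindent\textbf{Remark.} A density of bounded variation with a jump has order $1$. For $\alpha<2$, the density proportional to $u^{\alpha-1}(1+u)^{-\alpha-\nu}$ on $u>0$ has order $\alpha$. Up to shift and scale, this family contains the Pareto and squared Student laws. Every order also occurs under Assumptions~2 and~3 of~\cite{Tian}. Take the Student density with $\nu>1+\zeta$ degrees of freedom, multiply it by
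\begin{equation}\label{eq:examples}
\begin{aligned}
&2+\sin\bigl(|u|^{1-1/\alpha}\bigr)&&(\alpha<1),&\qquad&1+\one\{|u|\le1\}&&(\alpha=1),\\
&\min\{1,\bigl||u|-u_0\bigr|\}^{\alpha-1}&&(1<\alpha<2),&&1&&(\alpha=2),
\end{aligned}
\end{equation}
where $u_0$ is a large constant, and normalize. Appendix~\ref{app:examples} checks these examples.

\medskip
Our rates are the following, for $v\in\{s,k\}$:
\begin{equation}\label{eq:rate}
R_v=\frac{v}{n\eps}\,\mu_v^{1/\alpha-1},\qquad
\mu_v=\begin{cases}\dfrac vn+\dfrac{\min\{v,L\}}{n\eps},&\alpha\le1,\\[8pt]
\min\Bigl\{1,\dfrac{v}{n\eps^2}\Bigr\},&\alpha>1.\end{cases}
\end{equation}

\section{Lower Bounds with a Projected Score Attack}

The score attack correlates the estimation error with the score $x_ih'(\xi_i)/h(\xi_i)$ of each record. Integration by parts makes the sum of these correlations of order $s$. Privacy makes each of them $O(\eps r\|h\|_{\BV})$, where $r$ is the error. This says nothing for $\alpha<1$, because then $\|h\|_{\BV}=\infty$. We remove the rough part of $h$ in two ways.

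First, suppose that at most $s/2$ records draw their noise from the rough part. Their responses do not change when $\beta^*$ moves orthogonally to their covariates. We integrate by parts only in those directions. At least $s/2$ dimensions remain, and the rough records drop out of the identity. This removes mass of order $s/n$.

Second, group privacy lets us alter the noise law by about $\ell/(n\eps)$ in total variation, at the price of reducing the success probability to about $e^{-\ell}$. We compensate by giving the attack a weight that decays like the $(\ell+1)$-th power of the error. This removes mass of order $\min\{s,L\}/(n\eps)$.

\begin{theorem}\label{thm:general}
Let $h$ be any density, $0<\ell\le\min\{s,L\}/8$, and $\eta\in[0,1)$ with $\eta\le s/(50n)$. Let $g,q$ be densities such that
\[
\TV\bigl(h,(1-\eta)g+\eta q\bigr)\le\frac{\ell}{6n\eps}.
\]
Suppose that $g$ is absolutely continuous with $g'=(\sigma_1+\sigma_2)g$, and that $I=\int\sigma_1^2g$ and $V=\int|\sigma_2|g$ are finite. Then, for a universal $c>0$,
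\[
\MM\ge c\min\Bigl\{1,\ e^{-3\ell}\sqrt{\frac{s}{nI}},\ \frac{s}{n\eps V}\Bigr\}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $h$ have order $\alpha$ and let $n\ge k/\eps$. Then $\MM\ge cR_s$. If $\delta=0$, then $\MM\ge cR_k$.
\end{theorem}

\noindent\textbf{Remark.} Let $\alpha<1$, $d=s$ and $L\le s$. The usual non-private scale is $(s/n)^{1/\alpha}$, and packing gives $(L/(n\eps))^{1/\alpha}$. The bound $R_s$ exceeds the larger of these by a factor of order $\min\{1/\eps,s/L\}$. For every $\alpha>1$, Theorem~\ref{thm:lower} and the examples \eqref{eq:examples} contradict \eqref{eq:claim} as $n\to\infty$ with $\delta$ inverse polynomial in $n$.

\section{DP Regression with Likelihood Ratio Tournaments}

We now show that the lower bounds are attained. The algorithms of this section are not computationally efficient.

Let $p_b(x,y)=h(y-x^\top b)$. For $b,b'\in\Theta$, let $\chi_{b,b'}$ be the ratio $(p_b-p_{b'})/(p_b+p_{b'})$ clipped to $[-\eps,\eps]$, with $0/0=0$. Center it by setting
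\[
\psi_{b,b'}(x,y)=\chi_{b,b'}(x,y)-\frac12\int\chi_{b,b'}(x,u)\,(p_b+p_{b'})(x,u)\,du .
\]
Then $|\psi_{b,b'}|\le2\eps$ and $\psi_{b',b}=-\psi_{b,b'}$. This is a variant of the test in~\cite{CKMSU}. Algorithm~\ref{alg:tour} uses it in a Le Cam--Birg\'e tournament~\cite{Birge} over finer and finer nets. The winner is chosen by the exponential mechanism~\cite{MT}, as in private hypothesis selection~\cite{BKSW}. Put $\bar\alpha=\min\{\alpha,1\}$ and
\[
\omega(t)=\eps t^\alpha\quad(\alpha\le1),\qquad \omega(t)=\eps t\min\{1,t/\eps\}^{\alpha-1}\quad(\alpha>1).
\]
Below, $\kappa\le1/2$ is a small constant and $C_1,C_2$ are large constants.

\begin{algorithm}[t]
\caption{DP Tournament (DP-T)}\label{alg:tour}
\textbf{Input}: Dataset $D$, privacy parameter $\eps$, number of stages $J$.

\textbf{Output}: $b^J$
\begin{algorithmic}[1]
\STATE Set $b^0=0$.
\FOR{$j=1$ to $J$}
\STATE Let $w_j=2^{-j}$, and let $\mathcal N_j$ be a fixed maximal $\kappa w_j$-separated subset of $\Theta$.
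\STATE Let $\mathcal C_j=\{b\in\mathcal N_j:\|b-b^{j-1}\|\le3w_j\}$.
\STATE For $b\in\mathcal C_j$, let $Q_j(b)$ be the minimum of $0$ and of the sums $\sum_i\psi_{b,b'}(x_i,y_i)$ over all $b'\in\mathcal C_j$ with $\|b-b'\|\ge w_j/2$.
\STATE Draw $b^j\in\mathcal C_j$ with probability proportional to $\exp(\theta_jQ_j(b)/8)$, where $\theta_j=(1-2^{-\bar\alpha/2})2^{-\bar\alpha(J-j)/2}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $\alpha<1$, approximate DP allows a better method. Algorithm~\ref{alg:round} runs the tournament without privacy, down to a scale finer than DP-T can reach, and releases only a rounded version of the result. The roundings are the random partitions of~\cite{CKR}, analyzed as in~\cite{MN}. One rounding is rarely stable, so we draw many, select a stable one privately, and apply propose-test-release~\cite{DL,TS}.

\begin{algorithm}[t]
\caption{DP Tournament with Stable Rounding (DP-T-R)}\label{alg:round}
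\textbf{Input}: Dataset $D$, privacy parameters $\eps$ and $\delta>0$.

\textbf{Output}: An estimate of $\beta^*$
\begin{algorithmic}[1]
\STATE Let $m=\lceil k+100L/\eps\rceil$, and let $J$ be the largest integer with $n2^{-\alpha J}\ge C_2m$. Put $\rho=2^{-J}$, $r=\rho(1+256k/(\eps m))$ and $N=\lceil e^{\eps m/16}\rceil$.
\STATE Let $\hat b(\cdot)$ be DP-T with $J$ stages and $\eps$ set to $1$, where each draw is replaced by the first maximizer of $Q_j$ in a fixed order.
\STATE Fix a maximal $r$-separated subset $\mathcal N$ of $\Theta$. Independently for each $l\le N$, draw a uniform ordering of $\mathcal N$ and a uniform $t_l\in[2r,3r]$. Let $F_l(b)$ be the first point of $\mathcal N$ within distance $t_l$ of $b$.
\STATE Let $q_l(D)$ be the least number of records whose replacement changes $F_l(\hat b(D))$, capped at $m$.
\STATE Draw $l$ with probability proportional to $\exp(\eps q_l(D)/4)$.
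\STATE \textbf{return} $F_l(\hat b(D))$ if $q_l(D)+\mathrm{Lap}(2/\eps)>1+2L/\eps$, and $0$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
DP-T is $(\eps,0)$-DP and DP-T-R is $(\eps,\delta)$-DP. Let Assumption~\ref{as:design} hold, let $h$ have order $\alpha$, and let $n\ge Ck/\eps$. If $\alpha<1$ and $L<k$, run DP-T-R. Otherwise run DP-T with the largest $J$ such that $n\omega(2^{-J})\ge C_1k$. With probability at least $1-2e^{-k}-\delta$, the error is at most $CR_k$.
\end{theorem}

Since $R_k\le(k/s)^{\max\{1,1/\alpha\}}R_s$, we obtain the minimax error.

\begin{corollary}
Let $h$ have order $\alpha$ and let $n\ge Ck/\eps$. Then
\[
R_s\lesssim\MM\lesssim R_s\,\bigl(\log(ed/s)\bigr)^{\max\{1,1/\alpha\}},\qquad\text{and}\qquad\MM\asymp R_k\ \text{ if }\delta=0 .
\]
\end{corollary}

\noindent\textbf{Remark.} Take $d=O(s)$ and $L\le s$. For $\alpha<1$, the pure DP error exceeds the approximate DP error by a factor of order $\min\{1/\eps,s/L\}^{1/\alpha-1}$. For centered squared Student noise, the two errors are of order
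\[
\frac{s^2}{n^2\eps^2}\qquad\text{and}\qquad\frac{\eps s^2+s\log(1/\delta)}{n^2\eps^2}.
\]
Privacy is also never asymptotically free when $\alpha<2$. Relative to $(s/n)^{1/\alpha}$, and for large $n$, it costs a factor $\eps^{1-2/\alpha}$ if $\alpha\ge1$. If $\alpha<1$, it costs $\eps^{-1/\alpha}$ under pure DP, and $\eps^{-1}$ under approximate DP with $L\le\eps s$.

\section{DP Iterative Hard Thresholding with a Shrinking Window}

The bounded examples with $\alpha<1$ in \eqref{eq:examples} oscillate infinitely often. For densities of bounded variation, which include all bounded unimodal densities, there is a simple criterion for the $1/n$ rate.

\begin{theorem}\label{thm:bv}
Let $h$ be right-continuous and of bounded variation.
\begin{enumerate}
\item $\MM\ge c\min\{1,s/(n\eps\|h\|_{\BV})\}$ for a universal $c>0$.
\item If $h$ has a jump, then $\MM\le Ck/(n\eps)$.
\item If $h$ is continuous, then $n\MM\to\infty$ as $n\to\infty$, even without privacy.
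\end{enumerate}
\end{theorem}

In the second case an efficient algorithm exists. Suppose that $\Delta=h(a+)-h(a-)\ne0$ at some point $a$. We keep the sample splitting, clipping and Peeling of~\cite{Tian} and change only the score. For constants $B,\tau,w_0$, let
\[
\psi_t(u)=\begin{cases}\max\{-\tau,\min\{u,\tau\}\},&B2^{-t}>w_0,\\
-\Delta^{-1}\one\{|u-a|\le B2^{-t}\},&B2^{-t}\le w_0.\end{cases}
\]
After a constant number of Huber steps, the algorithm uses only residuals near the jump. As the window shrinks, the expected update stays the same while its variance decreases.

$\mathrm{Peeling}(v,s,\lambda)$ selects $s$ coordinates one at a time. Each maximizes $|v_j|$ plus fresh Laplace noise among the coordinates not yet selected. It returns these coordinates of $v$ with fresh Laplace noise added, and zeros elsewhere. With all noise at scale $8\lambda\sqrt{2sL}/\eps$, it is $(\eps,\delta)$-DP whenever $v$ has $\ell_\infty$-sensitivity at most $\lambda$~\cite{DSZ,CWZ}.

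\begin{algorithm}[t]
\caption{DP IHT with a Shrinking Window (DP-IHT-W)}\label{alg:iht}
\textbf{Input}: Dataset $D$, privacy parameters $\eps,\delta$, clipping level $K$, steps $T\le\log_2n$.

\textbf{Output}: $b^T$
\begin{algorithmic}[1]
\STATE Set $b^0=0$. Let $\tilde x_i$ be $x_i$ with each coordinate clipped to $[-K,K]$.
\STATE Form disjoint batches $D_0,\dots,D_{T-1}$ of size $m=\lfloor n/\log_2n\rfloor$.
\FOR{$t=0$ to $T-1$}
\STATE $v^t=b^t+\frac1m\sum_{i\in D_t}\psi_t(y_i-x_i^\top b^t)\,\tilde x_i$
\STATE $b^{t+1}=\mathrm{Peeling}(v^t,s,2K\|\psi_t\|_\infty/m)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:iht}
For $\delta>0$, DP-IHT-W is $(\eps,\delta)$-DP. Let $x_i\sim N(0,\mathbf I_d)$, and let $h$ be bounded with distinct one-sided limits at $a$. There are constants $B,\tau,w_0$, a level $K\asymp\sqrt{\log(dn)}$ and a choice of $T$ such that, with probability at least $1-1/n$,
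\[
\|b^T-\beta^*\|\le C\,\frac{s\log^{3/2}(dn)\,\sqrt{\log(1/\delta)}\,\log n}{n\eps}.
\]
\end{theorem}

\noindent\textbf{Remark.} Up to logarithms this is smaller than \eqref{eq:claim} by a factor $\sqrt s$. By Theorem~\ref{thm:bv}, no further polynomial gain is possible for densities of bounded variation. No moment of the noise is needed.

\section{Conclusion}

The fast rate stated in~\cite{Tian} is governed by the local smoothness of the noise density. It is impossible above order $1$, attainable with a better power of $s$ at order $1$, and improvable by a power of $n$ below order $1$. In the last range, pure and approximate DP have polynomially different minimax errors. Three questions remain: the power of $\log(ed/s)$ when $\delta>0$, an efficient algorithm attaining the approximate DP rate for $\alpha<1$, and adaptation to an unknown density.

\begin{thebibliography}{99}
\bibitem{ASZ} Acharya, J., Sun, Z., Zhang, H.: Differentially private Assouad, Fano, and Le Cam. ALT (2021)
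\bibitem{AUZ} Asi, H., Ullman, J., Zakynthinou, L.: From robustness to privacy and back. ICML (2023)
\bibitem{Birge} Birg\'e, L.: Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. Z. Wahrsch. Verw. Gebiete 65 (1983)
\bibitem{BKSW} Bun, M., Kamath, G., Steinke, T., Wu, Z.S.: Private hypothesis selection. NeurIPS (2019)
\bibitem{BUV} Bun, M., Ullman, J., Vadhan, S.: Fingerprinting codes and the price of approximate differential privacy. STOC (2014)
\bibitem{CWZ} Cai, T.T., Wang, Y., Zhang, L.: The cost of privacy. Ann. Statist. 49 (2021). We refer to the revised version, arXiv:1902.04495
\bibitem{Score} Cai, T.T., Wang, Y., Zhang, L.: Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152
\bibitem{CKR} Calinescu, G., Karloff, H., Rabani, Y.: Approximation algorithms for the 0-extension problem. SODA (2001)
\bibitem{CKMSU} Canonne, C., Kamath, G., McMillan, A., Smith, A., Ullman, J.: The structure of optimal private tests for simple hypotheses. STOC (2019)
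\bibitem{Chang} Chang, J., Yang, L., Zha, M., Zhou, W.-X.: Adapting to noise tails in private linear regression. arXiv:2603.07505
\bibitem{CS} Compton, S., Schramm, T.: Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402
\bibitem{DL} Dwork, C., Lei, J.: Differential privacy and robust statistics. STOC (2009)
\bibitem{DMNS} Dwork, C., McSherry, F., Nissim, K., Smith, A.: Calibrating noise to sensitivity in private data analysis. TCC (2006)
\bibitem{DSZ} Dwork, C., Su, W., Zhang, L.: Differentially private false discovery rate control. J. Priv. Confid. 11 (2021)
\bibitem{HT} Hardt, M., Talwar, K.: On the geometry of differential privacy. STOC (2010)
\bibitem{HKMN} Hopkins, S.B., Kamath, G., Majid, M., Narayanan, S.: Robustness implies privacy in statistical estimation. STOC (2023)
\bibitem{Hu} Hu, L., Ni, S., Xiao, H., Wang, D.: High dimensional differentially private stochastic optimization with heavy-tailed data. PODS (2022)
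\bibitem{IH} Ibragimov, I.A., Has'minskii, R.Z.: Statistical Estimation: Asymptotic Theory. Springer (1981)
\bibitem{LGG} Lalanne, C., Garivier, A., Gribonval, R.: On the statistical complexity of estimation and testing under privacy constraints. TMLR (2023)
\bibitem{MSU} McMillan, A., Smith, A., Ullman, J.: Instance-optimal differentially private estimation. arXiv:2210.15819
\bibitem{MT} McSherry, F., Talwar, K.: Mechanism design via differential privacy. FOCS (2007)
\bibitem{MN} Mendel, M., Naor, A.: Ramsey partitions and proximity data structures. J. Eur. Math. Soc. 9 (2007)
\bibitem{Smith} Smith, R.L.: Nonregular regression. Biometrika 81 (1994)
\bibitem{SU} Steinke, T., Ullman, J.: Between pure and approximate differential privacy. arXiv:1501.06095
\bibitem{TS} Thakurta, A., Smith, A.: Differentially private feature selection via stability arguments, and the robustness of the Lasso. COLT (2013)
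\bibitem{Tian} Tian, X., Ding, M., Tao, T., Xiang, Z., Wang, D.: Differentially private sparse linear regression with heavy-tailed responses. arXiv:2506.06861
\bibitem{YN} Yi, Y., Neykov, M.: Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. arXiv:2108.07630
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:general}}

We use two standard consequences of privacy; compare~\cite{ASZ,Score}.

\begin{lemma}\label{lem:dp}
Let $M$ be $(\eps,\delta)$-DP.
\begin{enumerate}
\item If $\TV(P,\tilde P)\le\ell/(6n\eps)$ and $\Pr_{P^n}[M\in E]\ge2/3$, then $\Pr_{\tilde P^n}[M\in E]\ge e^{-\ell}/2-\delta/\eps$.
\item If $D,D'$ differ in one record and $F$ is bounded, then
\[
|\E F(M(D))-\E F(M(D'))|\le2\eps\,\E|F(M(D'))|+2\delta\|F\|_\infty .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
1. Couple the samples $D,\tilde D$ optimally, record by record. By Markov's inequality they differ in at most $\ell/\eps$ records with probability at least $5/6$. For such a pair, iterating the definition of DP gives $\Pr[M(\tilde D)\in E]\ge e^{-\ell}\Pr[M(D)\in E]-\delta/\eps$. Average over these pairs.

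2. Each event $E$ satisfies $|\Pr[M(D)\in E]-\Pr[M(D')\in E]|\le2\eps\Pr[M(D')\in E]+\delta$. Integrate over the level sets of the positive and negative parts of $F$.\qed
\end{proof}

Let $M$ be a private estimator that attains radius $r>0$. Restrict to parameters supported on the first $s$ coordinates, generate the other covariates inside $M$, and project the output. We may thus assume $d=s$.

Draw $\beta$ from the density $\pi(b)\propto e^{-2s\|b\|}$ on $\R^s$. Then $\E\|\beta\|=1/2$, so $\pi(\Theta)\ge1/2$. Put each index in a set $\mathcal B$ independently with probability $\eta$. Draw $\xi_i$ from $q$ if $i\in\mathcal B$ and from $g$ otherwise, and let $y_i=x_i^\top\beta+\xi_i$. Let $\Pi$ be the orthogonal projection onto $\{x_i:i\in\mathcal B\}^\perp$. Set $\gamma=1+\ell\le s/4$ and
\[
Z=M(D)-\beta,\quad\phi(z)=\bigl(1+\|z\|^2/r^2\bigr)^{-\gamma/2},\quad f(z)=z\phi(z),\quad A=\E\phi(Z).
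\]

\medskip\noindent\textbf{Step 1: the size of the weight.}
The conditions $\delta\le\eps^2/s$ and $\ell\le L/8$ give
\begin{equation}\label{eq:delta}
\delta\sqrt s\le\eps\sqrt\delta\le\eps e^{-4\ell}.
\end{equation}
Since $s\ge16$, Lemma~\ref{lem:dp} shows that $\Pr[\|Z\|\le r\mid\beta]\ge e^{-\ell}/4$ for $\beta\in\Theta$. Therefore $A\ge\frac18e^{-\ell}2^{-\gamma/2}\ge e^{-3\gamma}$. Also $\|f\|\le r\phi^{1-1/\gamma}\le r$. By Jensen's inequality and \eqref{eq:delta},
\begin{equation}\label{eq:weight}
\E\|f(Z)\|\le rA^{1-1/\gamma}\le e^3rA,\qquad\delta\sqrt s\le e^3\eps A .
\end{equation}

\medskip\noindent\textbf{Step 2: integration by parts in the range of $\Pi$.}
Condition on $\mathcal B$, all covariates, $(\xi_i)_{i\in\mathcal B}$ and the coins of $M$. Let $v$ be a unit vector in the range of $\Pi$. The shift
\[
\beta\mapsto\beta+tv,\qquad\xi_i\mapsto\xi_i-t\,x_i^\top v\quad(i\notin\mathcal B)
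\]
leaves every response unchanged, including those in $\mathcal B$. A change of variables gives
\[
\E\langle v,f(Z+tv)\rangle=\int\langle v,f(Z)\rangle\,\pi(\beta+tv)\prod_{i\notin\mathcal B}g(\xi_i-t\,x_i^\top v)\,d\beta\,d\xi .
\]
Differentiate at $t=0$. This is allowed on the left because $\nabla f$ is bounded. It is allowed on the right because $f$ is bounded and the product density lies in $W^{1,1}$. Sum over an orthonormal basis of the range of $\Pi$ and remove the conditioning:
\begin{equation}\label{eq:ibp}
\E\operatorname{tr}\bigl(\Pi\nabla f(Z)\bigr)=\E\Bigl\langle\Pi f(Z),\ \nabla\log\pi(\beta)-\sum_{i\notin\mathcal B}(\sigma_1+\sigma_2)(\xi_i)\,x_i\Bigr\rangle .
\end{equation}

\medskip\noindent\textbf{Step 3: the left side.}
We have
\[
\operatorname{tr}(\Pi\nabla f(z))=\phi(z)\Bigl(\operatorname{rank}\Pi-\frac{\gamma\|\Pi z\|^2}{r^2+\|z\|^2}\Bigr)\ge\phi(z)\Bigl(\frac s2\one\{|\mathcal B|\le s/2\}-\frac s4\Bigr).
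\]
The Chernoff bound gives $\Pr[|\mathcal B|>s/2]\le(e/25)^{s/2}\le e^{-s}$. This is at most $A/4$, since $A\ge e^{-3s/4}$ and $s\ge16$. So the left side of \eqref{eq:ibp} is at least $sA/8$.

\medskip\noindent\textbf{Step 4: the right side.}
Since $\|\nabla\log\pi\|=2s$, the prior contributes at most $2e^3srA$. The covariates are centered and independent of the noise, so the terms with $\sigma_1$ contribute at most
\[
r\,\E\Bigl\|\sum_{i\notin\mathcal B}\sigma_1(\xi_i)x_i\Bigr\|\le r\sqrt{nsI}.
\]
For the terms with $\sigma_2$, fix $i$ and condition on $i\notin\mathcal B$. Form $D'$ by redrawing record $i$ with a fresh covariate and fresh noise from $g$, and let $Z'=M(D')-\beta$. Under this conditioning, $Z'$ has the law of $Z$, and $(Z',\Pi)$ is independent of $(x_i,\xi_i)$. Given everything except the coins of $M$, apply Lemma~\ref{lem:dp} to
\[
F(u)=\sigma_2(\xi_i)\langle\Pi f(u-\beta),x_i\rangle,\qquad\|F\|_\infty\le r\|x_i\||\sigma_2(\xi_i)| .
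\]
By independence, $F(M(D'))$ has mean zero and mean absolute value at most $V\,\E[\|f(Z)\|\mid i\notin\mathcal B]$. Multiply by $\Pr[i\notin\mathcal B]$ and use \eqref{eq:weight}. The contribution of record $i$ is then at most
\[
2\eps V\,\E\|f(Z)\|+2\delta r\sqrt s\,V\le4e^3\eps VrA .
\]
Dividing \eqref{eq:ibp} by $A$ now gives
\[
s/8\le r\bigl(2e^3s+e^{3+3\ell}\sqrt{nsI}+4e^3n\eps V\bigr),
\]
which proves the theorem.\qed

\section{Lemmas for Theorems~\ref{thm:lower} and~\ref{thm:upper}}

Let $h$ have order $\alpha$. The function $H^2$ is continuous, is positive away from $0$, and tends to $2$ at infinity. Hence $H^2(t)\gtrsim\min\{1,|t|\}^\alpha$ for all $t$.

For $\alpha>1$ we use two ways of writing $h'/h=\sigma_1+\sigma_2$. Either $\sigma_1=(h'/h)\one\{|h'/h|\le u\}$ for some $u\ge1$, or $\sigma_1=0$. Put $I=\int\sigma_1^2h$ and $V=\int|\sigma_2|h$. By Definition~\ref{def:order}, these two choices give
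\begin{equation}\label{eq:split}
I\lesssim u^{2-\alpha},\ \ V\lesssim u^{1-\alpha},\qquad\text{and}\qquad I=0,\ \ V\lesssim1,
\end{equation}
respectively. The function $\omega$ satisfies
\begin{equation}\label{eq:growth}
\lambda^{\bar\alpha}\omega(t)\le\omega(\lambda t)\le\lambda^2\omega(t)\qquad(\lambda\ge1).
\end{equation}
Also, $\omega^{-1}(k/n)\asymp R_k$ whenever $\alpha\ge1$ or $L\ge k$. For densities $p,q$, define
\[
\DD(p,q)=\int\min\Bigl\{\frac{(p-q)^2}{p+q},\ \eps|p-q|\Bigr\}.
\]
We regard $p_b$ as a density with respect to the law of $x$ times Lebesgue measure.

\begin{lemma}\label{lem:modulus}
Under Assumption~\ref{as:design}, $\DD(p_b,p_{b'})\asymp\omega(\|b-b'\|)$ for all $b,b'\in\Theta$.
\end{lemma}

\begin{proof}
Let $\DD_h(t)=\DD(h,h(\cdot+t))$, an even function. We first show that
\begin{equation}\label{eq:oned}
\omega(\min\{t,1\})\lesssim\DD_h(t)\lesssim\omega(t)\qquad(t>0).
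\end{equation}

\emph{Upper bound.} Let $\alpha\le1$. For $t\le1$, Definition~\ref{def:order} with $\eta=t^\alpha/2$ gives $\DD_h(t)\le\eps(2\eta+t\|g\|_{\BV})\lesssim\eps t^\alpha$. For $t>1$, use $\DD_h\le2\eps$.

Let $\alpha>1$. Fix $z$ and put $P=\max\{h(z),h(z+t)\}$. Since $\min\{h,P\}$ is absolutely continuous,
\[
|h(z+t)-h(z)|\le\sqrt P\int_z^{z+t}|\sigma_1|\sqrt h+\int_z^{z+t}|\sigma_2|h .
\]
One of the two terms is at least half the left side. By Cauchy--Schwarz, the integrand of $\DD_h(t)$ at $z$ is therefore at most $4t\int_z^{z+t}\sigma_1^2h+2\eps\int_z^{z+t}|\sigma_2|h$. Thus $\DD_h(t)\le4t^2I+2\eps tV$. Apply \eqref{eq:split} with $u=\eps/t$ if $t\le\eps$, and with $\sigma_1=0$ otherwise.

\emph{Lower bound.} Let $N\le2/\eps$ be a positive integer, fix $z$, and put $a_j=h(z+jt)$. Call step $j\le N$ small if $|a_j-a_{j-1}|\le\eps(a_j+a_{j-1})$, and large otherwise. The intervals between consecutive $a_j$ cover the interval between $a_0$ and $a_N$. Integrate $1/(2\sqrt u)$ over this cover, noting that a set of measure $\lambda$ contributes at most $\sqrt\lambda$:
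\[
|\sqrt{a_N}-\sqrt{a_0}|\le\sum_{\text{small}}|\sqrt{a_j}-\sqrt{a_{j-1}}|+\Bigl(\sum_{\text{large}}|a_j-a_{j-1}|\Bigr)^{1/2}.
\]
The square of the right side is at most
\[
2N\sum_{\text{small}}\frac{(a_j-a_{j-1})^2}{a_j+a_{j-1}}+2\sum_{\text{large}}|a_j-a_{j-1}| .
\]
Integrating over $z$ yields $H^2(Nt)\le(4N/\eps)\DD_h(t)$. Take $N=1$ if $\alpha\le1$ or $t>1$, and $N=\lceil1/\max\{\eps,t\}\rceil$ otherwise. This proves \eqref{eq:oned}.

Finally, let $t=\|b-b'\|\in(0,2]$ and $W=|x^\top(b-b')|/t$. Then $\DD(p_b,p_{b'})=\E\DD_h(tW)$. We have $\E W^2\le c_u$, and $\Pr[W\ge c]\ge c$ by the Paley--Zygmund inequality. Combine these facts with \eqref{eq:growth} and \eqref{eq:oned}.\qed
\end{proof}

\begin{lemma}\label{lem:tests}
Let Assumption~\ref{as:design} hold and let $n\omega(w_J)\ge C_1k$. Let $b_j^\circ$ be a point of $\mathcal N_j$ nearest to $\beta^*$. With probability at least $1-e^{-k}$,
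\begin{equation}\label{eq:event}
\sum_i\psi_{b_j^\circ,b}(x_i,y_i)\ge c_1n\omega(w_j)
\end{equation}
for all $1\le j\le J$ and all $b\in\mathcal N_j$ with $\|b-\beta^*\|\le5w_j$ and $\|b-b_j^\circ\|\ge w_j/2$.
\end{lemma}

\begin{proof}
Fix $j$ and $b$. Write $\psi=\psi_{b_j^\circ,b}$, $\chi=\chi_{b_j^\circ,b}$, $p_\circ=p_{b_j^\circ}$ and $p_*=p_{\beta^*}$. Put $\DD_1=\DD(p_\circ,p_b)$ and $\DD_0=\DD(p_*,p_\circ)$. Since $\|b_j^\circ-\beta^*\|\le\kappa w_j$, Lemma~\ref{lem:modulus} and \eqref{eq:growth} give $\DD_1\gtrsim\omega(w_j)$ and, for small enough $\kappa$, $\DD_0\le\DD_1/100$. The centering of $\psi$ gives
\[
\int\psi p_\circ=\frac{\DD_1}2,\qquad\int\psi^2(p_\circ+p_b)\le\int\chi^2(p_\circ+p_b)\le\DD_1 .
\]
Let $G=\{|p_*-p_\circ|\le\eps(p_*+p_\circ)/2\}$. On $G$ we have $p_*\le3p_\circ$, and
\[
\int_G\frac{(p_*-p_\circ)^2}{p_*+p_\circ}\le\DD_0,\qquad\int_{G^c}|p_*-p_\circ|\le\frac{2\DD_0}\eps .
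\]
Use Cauchy--Schwarz on $G$ and $|\psi|\le2\eps$ on $G^c$ to get
\[
\int\psi p_*\ge\frac{\DD_1}2-2\sqrt{\DD_0\DD_1}-4\DD_0\ge\frac{\DD_1}4,\qquad\int\psi^2p_*\le3\DD_1+8\DD_0\le4\DD_1 .
\]
By Bernstein's inequality, the sum in \eqref{eq:event} is at least $n\DD_1/8$ except with probability $e^{-cn\DD_1}$. For each $j$ there are at most $\binom ds(1+10/\kappa)^s\le e^{Ck}$ points $b$. Also $n\omega(w_j)\ge2^{\bar\alpha(J-j)}C_1k$. A union bound finishes the proof when $C_1$ is large.\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Note that $R_s\lesssim1$, because $n\ge s/\eps$.

\medskip\noindent\textbf{The case $\alpha\le1$.}
Convolving a density $g$ with a narrow Gaussian changes it arbitrarily little in $\TV$. The result is smooth, and its derivative has $L^1$ norm at most $\|g\|_{\BV}$. So Theorem~\ref{thm:general} applies to any $g$ of bounded variation, with $I=0$ and $V=\|g\|_{\BV}$, provided that its $\TV$ condition holds strictly.

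Take $\ell=\min\{s,L\}/8$. First use the decomposition of Definition~\ref{def:order} with $\eta=s/(50n)$ as the mixture in Theorem~\ref{thm:general}. Next use the decomposition with $\eta=\ell/(12n\eps)$, and apply Theorem~\ref{thm:general} to its component $g$ alone, which is within $\eta$ of $h$. These give
\[
\MM\gtrsim\frac s{n\eps}\Bigl(\frac sn\Bigr)^{1/\alpha-1}\qquad\text{and}\qquad\MM\gtrsim\frac s{n\eps}\Bigl(\frac{\min\{s,L\}}{n\eps}\Bigr)^{1/\alpha-1}.
\]
The larger of the two bounds is of order $R_s$.

\medskip\noindent\textbf{The case $\alpha>1$.}
Take $g=h$, $\eta=0$ and $\ell=1/4$, which is allowed because $L\ge\log16$. If $s\ge n\eps^2$, the second choice in \eqref{eq:split} gives $\MM\gtrsim s/(n\eps)=R_s$. Otherwise use the first choice with $u=(n\eps^2/s)^{1/\alpha}$. Then both $\sqrt{s/(nI)}$ and $s/(n\eps V)$ are at least a constant times $\eps/u=R_s$.

\medskip\noindent\textbf{Pure DP.}
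For every $\rho\in(0,1]$, the set $\Theta$ contains $N$ points of norm at most $\rho$ and pairwise distance at least $\rho/2$, where $\log(N/4)\ge ck$. This follows from the volume bound $N\ge2^s$ on one support when $d=O(s)$, and from the sparse Varshamov--Gilbert bound otherwise. Suppose that $M$ attains a radius $r<\rho/4$. Then the balls $E_b$ of radius $r$ around these points are disjoint.

Fix one such point $b$ and put $\DD_b=\DD(p_0,p_b)\lesssim\omega(\rho)$. Let
\[
G=\{|p_b-p_0|\le\eps p_0/2\},\quad u=(p_b/p_0-1)\one_G,\quad\tilde p=p_0\Bigl(1+u-\int up_0\Bigr),
\]
with $u=0$ where $p_0=0$. Since $|u|\le1/2$, the function $\tilde p$ is a density. On $G$ we have $p_0+p_b\le3p_0$, so $\int\tilde p^2/p_0\le1+\int u^2p_0\le1+3\DD_b$. On $G^c$ we have $p_0+p_b\le5|p_b-p_0|/\eps$, so
\[
\TV(\tilde p,p_b)\le\int_{G^c}|p_b-p_0|\le5\DD_b/\eps .
\]
Lemma~\ref{lem:dp} with $\ell=30n\DD_b$, followed by Cauchy--Schwarz, gives
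\[
\tfrac14e^{-60n\DD_b}\le\Pr\nolimits_{\tilde p^{\,n}}[M\in E_b]^2\le e^{3n\DD_b}\Pr\nolimits_{p_0^n}[M\in E_b].
\]
Summing over $b$ yields $N\le4e^{Cn\omega(\rho)}$. By \eqref{eq:growth} this fails for $\rho=c'\omega^{-1}(k/n)$ with $c'$ small. Hence $\MM\gtrsim R_k$.\qed

\section{Proof of Theorem~\ref{thm:upper}}

\noindent\textbf{Privacy.}
In DP-T each $\mathcal C_j$ is nonempty, and $Q_j$ has sensitivity at most $4\eps$. Stage $j$ is therefore $\theta_j\eps$-DP, and $\sum_j\theta_j\le1$.

In DP-T-R the maps $F_l$ are independent of the data, so we may fix them. The scores $q_l$ are universally measurable, since their sublevel sets are projections of Borel sets. Let $D,D'$ be neighbors. If $F_l(\hat b(D))\ne F_l(\hat b(D'))$, then $q_l(D)=q_l(D')=1$. Otherwise both scores are capped distances to the same set of datasets. So $q_l$ has sensitivity $1$, and drawing $l$ is $\eps/2$-DP. When the two rounded values agree, the last step post-processes an $\eps/2$-DP Laplace mechanism. When they differ, each is released with probability $\delta/2$. Composition gives $(\eps,\delta)$-DP.

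\medskip\noindent\textbf{Accuracy of DP-T.}
We have $J\ge0$ because $n\omega(1)=n\eps\ge C_1k$. Work on the event of Lemma~\ref{lem:tests}. Suppose that $\|b^{j-1}-\beta^*\|\le2w_j$, which holds for $j=1$. Then $b_j^\circ\in\mathcal C_j$, and all of $\mathcal C_j$ lies within $5w_j$ of $\beta^*$. By \eqref{eq:event} and antisymmetry,
\begin{equation}\label{eq:gap}
Q_j(b_j^\circ)=0,\qquad Q_j(b)\le-c_1n\omega(w_j)\quad\text{whenever }\|b-b_j^\circ\|\ge w_j/2 .
\end{equation}
A point of the latter kind is drawn with probability at most
\[
\exp\bigl(Ck-c_1\theta_jn\omega(w_j)/8\bigr)\le\exp\bigl(Ck-c\,2^{\bar\alpha(J-j)/2}C_1k\bigr).
\]
Any other point is within $w_j/2+\kappa w_j\le w_j$ of $\beta^*$, which continues the induction. The failure probabilities sum to at most $e^{-k}$. By the maximality of $J$ and \eqref{eq:growth}, the final error is at most $w_J\lesssim\omega^{-1}(k/n)$. This is of order $R_k$ when $\alpha\ge1$ or $L\ge k$.

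\medskip\noindent\textbf{Accuracy of DP-T-R.}
Now $\alpha<1$ and $L<k$, so $k\le m\le102k/\eps$. Hence $J\ge0$ and $\rho\asymp(m/n)^{1/\alpha}$. Apply Lemma~\ref{lem:tests} with $\eps$ set to $1$, so that $\omega(t)=t^\alpha$. Replacing $m$ records changes each sum in \eqref{eq:event} by at most $4m$. If $C_2>\max\{C_1,4/c_1\}$, all these sums remain positive. The equality in \eqref{eq:gap} then persists, and the other scores there remain negative. The same induction shows that, with probability at least $1-e^{-k}$,
\begin{equation}\label{eq:robust}
\|\hat b(D')-\beta^*\|\le\rho\quad\text{for all $D'$ that differ from $D$ in at most $m$ records.}
\end{equation}

Call $l$ good if $F_l$ is constant on $\{b\in\Theta:\|b-\beta^*\|\le\rho\}$. Let $U(t)$ count the points of $\mathcal N$ within distance $t$ of $\beta^*$. Then $U(r)\ge1$ and $U(4r)\le\binom ds9^s\le e^{4k}$. The index $l$ is good if the first point within $t_l+\rho$ of $\beta^*$ is also within $t_l-\rho$ of it. By Jensen's inequality and $\rho\le r$, this has probability
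\begin{align*}
\E\frac{U(t_l-\rho)}{U(t_l+\rho)}&\ge\exp\Bigl(-\frac1r\int_{2r}^{3r}\log\frac{U(t+\rho)}{U(t-\rho)}\,dt\Bigr)\\
&\ge\exp\Bigl(-\frac{2\rho}r\log U(4r)\Bigr)\ge e^{-\eps m/32}.
\end{align*}
So a good index exists except with probability $\exp(-e^{\eps m/32})$. Under \eqref{eq:robust} its score is $m$. The selected index then has score above $m/2$, except with probability $Ne^{-\eps m/8}\le2e^{-\eps m/16}$. In that case the final test fails with probability at most $e^{L-\eps m/4}$. Since $\eps m\ge100L$ and $\delta\le1/16$, these three probabilities sum to at most $\delta$. The released point has error at most
\[
3r+\rho\lesssim\frac{k\rho}{\eps m}\asymp\frac k{n\eps}\Bigl(\frac mn\Bigr)^{1/\alpha-1}\asymp R_k .
\]
This completes the proof.\qed

\section{Proof of Theorem~\ref{thm:bv}}

Part 1 is Theorem~\ref{thm:general} with $\eta=0$, $\sigma_1=0$, and $g$ a narrow Gaussian smoothing of $h$. For part 2, $h$ has order $1$, so Theorem~\ref{thm:upper} applies when $n\ge Ck/\eps$. For smaller $n$, output $0$.

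For part 3, fix $\lambda>0$ and let $o_h(t)=\sup_z|h(z+t)-h(z)|$. Split the integral defining $H^2(t)$ according to whether $\max\{h(z),h(z+t)\}\le\lambda$. This gives
\[
H^2(t)/|t|\le\|\min\{h,\lambda\}\|_{\BV}+o_h(t)\|h\|_{\BV}/\lambda .
\]
A continuous density of bounded variation is uniformly continuous, so $o_h(t)\to0$ as $t\to0$. By the coarea formula, $\|\min\{h,\lambda\}\|_{\BV}\to0$ as $\lambda\to0$. Hence $H^2(t)=o(|t|)$.

Also $H^2(t)\le|t|\,\|h\|_{\BV}$. For a standard normal $X$ and any fixed $u>0$, dominated convergence gives $n\,\E H^2(uX/n)\to0$. So the laws of the sample under $\beta^*=0$ and $\beta^*=(u/n)e_1$ have total variation distance tending to $0$. Thus $\MM\ge u/(2n)$ for all large $n$, and $u$ is arbitrary.\qed

\section{Proof of Theorem~\ref{thm:iht}}

Each record enters at most one $v^t$. Given $b^t$, that vector has $\ell_\infty$-sensitivity at most $2K\|\psi_t\|_\infty/m$. Privacy follows from that of Peeling.

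Let $\Lambda=\log(dn)$ and $K=C\sqrt\Lambda$. With probability at least $1-1/(2n)$ no covariate is clipped, so it suffices to analyze the iteration with $x_i$ in place of $\tilde x_i$. Put $r_t=2^{-t}$ and $r_*=C's\Lambda^{3/2}\sqrt L/(m\eps)$ with $C'$ large. Let $T$ be the first $t\ge0$ with $r_t<r_*$. Then $T\le\log_2n$. We show by induction that $e_t=\beta^*-b^t$ satisfies $\|e_t\|\le r_t$. This holds for $t=0$. Condition on $b^t$.

\medskip\noindent\textbf{The expected update.}
The function $\Psi(z)=\E\psi_t(\xi+z)$ is Lipschitz. Gaussian integration by parts gives
\[
\E[\psi_t(\xi+x^\top e_t)x]=\lambda_te_t,\qquad\lambda_t=\E\Psi'(x^\top e_t).
\]
In a Huber step, $\Psi'(z)=\Pr[|\xi+z|\le\tau]$, so $|\lambda_t-1|\le1/16$ for large $\tau$. In a window step, with $w=Br_t$, almost every $z$ satisfies
\[
\Psi'(z)=\bigl(h(a+w-z)-h(a-w-z)\bigr)/\Delta .
\]
If $w_0$ is small, this is within $1/32$ of $1$ for $|z|<w$. It is bounded everywhere, and $\Pr[|x^\top e_t|\ge w]\le B^{-2}$. So again $|\lambda_t-1|\le1/16$ for large $B$.

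\medskip\noindent\textbf{The fluctuations.}
Write $v^t-\beta^*=u=(\lambda_t-1)e_t+z_t$, where $z_t$ is the centered sampling error. Given $x$, a residual falls in the window with probability at most $2w\|h\|_\infty$. In a Huber step $r_t$ is bounded below. In both cases $\E|x_j\psi_t|^p\le C^pr_t\E|x_j|^p$ for every coordinate $j$ and all $p\ge2$. Let $W$ be the largest absolute value of the Laplace variables in this step. By Bernstein's inequality and the Laplace tail bound, except with probability $1/(2n^2)$,
\[
\|z_t\|_\infty\lesssim\sqrt{r_t\Lambda/m}+\Lambda/m,\qquad W\lesssim\Lambda^{3/2}\sqrt{sL}/(m\eps).
\]

\medskip\noindent\textbf{The Peeling step.}
Let $S$ be the selected set, and let $S^*$ be a set of size $s$ containing the support of $\beta^*$. Pair each $j\in S^*\setminus S$ with a distinct $j'\in S\setminus S^*$. The selection rule gives $|v^t_j|\le|v^t_{j'}|+2W$, so $|\beta^*_j|\le|u_j|+|u_{j'}|+2W$. Therefore
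\[
\|e_{t+1}\|\le3\|u_{S\cup S^*}\|+3\sqrt s\,W\le\frac{3r_t}{16}+C\sqrt{\frac{r_ts\Lambda}m}+C\,\frac{s\Lambda^{3/2}\sqrt L}{m\eps}.
\]
For $t<T$ we have $r_t\ge r_*$, so this is at most $r_t/2$ when $C'$ is large. A union bound over the steps gives $\|e_T\|\le r_*$ with the stated probability.\qed

\section{Verification of the Examples}\label{app:examples}

For a density of bounded variation with a jump, take $g=h$ in Definition~\ref{def:order}. The interval of length $t$ to the left of the jump gives $H^2(t)\gtrsim t$. The Student density has a bounded score, and $H^2(t)\asymp t^2$ near $0$.

For the one-sided density, $H^2(t)\ge\int_0^th\asymp t^\alpha$. If $\alpha\le1$, take $g$ proportional to $h\one\{u>w\}$ with $w=c\eta^{1/\alpha}$. Then $\|g\|_{\BV}\lesssim w^{\alpha-1}$. If $\alpha>1$, then $|h'(u)/h(u)|\lesssim1/u$, which gives the tail bound on the score.

Next consider \eqref{eq:examples} with $1<\alpha<2$. At distance $w$ from $\{-u_0,u_0\}$ the score is $O(1+1/w)$, and the mass within that distance is $O(w^\alpha)$. The interval $[u_0,u_0+t]$ contributes order $t^\alpha$ to $H^2(t)$.

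For \eqref{eq:examples} with $\alpha<1$, delete $[-c\eta,c\eta]$ and normalize. This leaves variation $O(\eta^{1-1/\alpha})$. To bound $H^2$, let $\vartheta(u)=u^{1-1/\alpha}$ and $w=((1/\alpha-1)t)^\alpha$. For small $t>0$ and $u\in[w,2w]$, the difference $\vartheta(u)-\vartheta(u+t)$ lies in $[3^{-1/\alpha},1]$. The average $\bar\vartheta(u)$ of these two phases is monotone, and its derivative has size of order $1/t\gg1/w$. So $|\cos\bar\vartheta|\ge1/2$ on a constant fraction of $[w,2w]$. There we have $|\sin\vartheta(u)-\sin\vartheta(u+t)|\gtrsim1$, while the Student factor changes by $O(t)$. Hence $H^2(t)\gtrsim w\asymp t^\alpha$.

Finally, each density in \eqref{eq:examples} is symmetric and bounded, and has a finite $(1+\zeta)$-th moment. Each is bounded below on $\{|u|\le8\,\E|\xi|\}$ once $u_0$ is large. With $x_i\sim N(0,\mathbf I_d)$, Assumptions~1--3 of~\cite{Tian} therefore hold.

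\end{document}
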